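\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand\define[1]{\textbf{#1}}
\newcommand\id{\operatorname{id}}
\newcommand\op{\mathrm{op}}
\newcommand\pto{\nrightarrow}
\newcommand\Set{\mathbf{Set}}
\newcommand\Lens{\mathbf{Lens}}
\newcommand\SLens{\mathbf{SLens}}
\newcommand\Game{\mathbf{Game}}
\newcommand\Zig{\mathbf{Zig}}
\newcommand\Iso{\mathrm{Iso}}
\newcommand\V{\mathbb V}
\newcommand\K{\mathbb K}
\newcommand\Ctx{\mathbb C}
\newcommand\E{\mathbb E}
\newcommand\R{\mathbb R}
\newcommand\cA{\mathcal A}
\newcommand\cD{\mathcal D}
\newcommand\cG{\mathcal G}
\newcommand\cH{\mathcal H}
\newcommand\cL{\mathcal L}
\newcommand\cM{\mathcal M}
\newcommand\cN{\mathcal N}
\newcommand\cP{\mathcal P}
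\newcommand\cQ{\mathcal Q}
\newcommand\un{\mathfrak u}
\newcommand\B{\mathbf B}

\title{Morphisms of open games with mixed variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hedges proved that open games and contravariant lens morphisms form a symmetric monoidal double category.
We extend this theorem so that one class of lenses acts covariantly and another contravariantly, provided that the two classes satisfy a lifting condition.
The construction works over any symmetric monoidal category whose morphisms are separated by states and effects.
For ordinary lenses, and for stochastic lenses between nonempty sets, the condition is also necessary: when it fails, a monoidal double category containing both kinds of morphism must have a globular 2-cell from a closed game with an equilibrium to a closed game with none.
For ordinary lenses there are exactly nine maximal pairs of classes.
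Two are the pure variances, up to lenses involving the empty set, and seven are mixed.
Eight of the nine still satisfy the condition for Bayesian open games on nonempty sets.
We also prove that Hedges's double category cannot be enlarged to a monoidal framed bicategory without creating such a 2-cell.
\end{abstract}

\section{Introduction}

An open game \cite{ghwz} is a family of lenses indexed by strategy profiles, with a best response relation that depends on the surrounding context.
To compare two open games of different types one must relate their boundaries, and a lens can do this in two directions.
Hedges \cite{hedges} lets the boundary lenses run against the morphism.
His main theorem is that these \emph{contravariant} morphisms are the 2-cells of a symmetric monoidal pseudo double category, in which equilibria appear as states and external choice as a product.
Ghani, Kupke, Lambert and Nordvall Forsberg \cite{gkln} use \emph{covariant} morphisms, between games of a restricted shape, to obtain repeated games as final coalgebras.

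Hedges's paper leaves two matters open.
It suggests, without proof, that no one notion of morphism is canonical.
It also observes that its double category is not framed, although the vertical isomorphisms have companions and conjoints.
So one would like to know how far the double category can be enlarged, and in particular whether both variances fit into it.

In this paper we construct a symmetric monoidal pseudo double category $\Game(\cM,\cN)$ in which the lenses of a class $\cM$ act covariantly and those of a class $\cN$ act contravariantly (theorem \ref{thm:main}).
The classes must contain the isomorphisms, be closed under composition and tensor, and satisfy a lifting condition that we call \emph{independence}.
The base may be any symmetric monoidal category in which states and effects separate morphisms.
Hedges's theorem is the case of ordinary lenses in which $\cM$ contains only isomorphisms and $\cN$ contains everything.

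We then prove that independence cannot be weakened (theorem \ref{thm:converse}), under a further hypothesis on the base that holds for ordinary lenses and for stochastic lenses between nonempty sets.
The converse applies to every monoidal double category containing open games, whatever other objects and cells it has, as long as its globular 2-cells preserve the existence of equilibria of closed games.
We call such a double category \emph{sound}.

For ordinary lenses this determines exactly which classes can act in each direction.
There are nine maximal pairs, of which seven mix the variances (theorem \ref{thm:nine}).
Apart from lenses involving the empty set, Hedges's pair is maximal, so the covariant and contravariant double categories have no common sound monoidal extension.
With the same exception, none of his non-invertible vertical morphisms can soundly be given a companion.
Eight of the nine pairs remain independent for Bayesian open games on nonempty sets (theorem \ref{thm:bayes}), although we do not classify all maximal pairs in that setting.
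We finish with two examples: a mixed 2-cell that expresses robustness of equilibria, and a failure of soundness built from matching pennies.

Symmetric monoidal \emph{categories} of open games over general bases are constructed in \cite{semantics,bhz,atkey}, and we take our contexts from \cite{bhz,atkey}.
The simulations of \cite{bhz} and the reparametrisations of \cite{agency} compare games with the same boundary, so the question of variance does not arise for them.
Wester Hansen and Shulman \cite{hs} extract a monoidal bicategory from a monoidal double category under a hypothesis weaker than framing, which leaves open whether a framing can be added.
Each pure variance is a form of Ehresmann's quintet construction \cite{ehresmann}; our contributions are the mixed construction, its converse and the classification.
The definition of our 2-cells borrows the idea of logical relations \cite{reynolds}, and independence is an exactness condition on a square in the spirit of Guitart \cite{guitart}.

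\section{Lenses and contexts}

Throughout, $\cL$ is a symmetric monoidal category, small in a suitable universe, and its morphisms are called \define{lenses}.
We write an object for its identity morphism and omit associators and unitors from formulas.
The functors of \define{states} and \define{effects} are
\[ \V = \cL(I,-), \qquad \K = \cL(-,I). \]

\begin{definition}
The category $\Lens$ of \define{ordinary lenses} has pairs of sets as objects.
A morphism $\lambda : (X,S) \to (Y,R)$ is a \define{view} $v_\lambda : X \to Y$ with an \define{update} $u_\lambda : X \times R \to S$.
Views compose as functions, and $u_{\mu\lambda}(x,q) = u_\lambda(x,u_\mu(v_\lambda(x),q))$.
The tensor is the cartesian product in each coordinate, with unit $I = (1,1)$.
\end{definition}

In $\Lens$ we have $\V(X,S) = X$, $\K(X,S) = S^X$, $\V(\lambda) = v_\lambda$ and $\K(\lambda)(k)(x) = u_\lambda(x,k(v_\lambda(x)))$.

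\begin{definition}
$\cL$ is \define{separated} if two lenses $f,g : \Phi \to \Psi$ are equal whenever
\[ \V(\Xi\otimes f) = \V(\Xi\otimes g) \quad\text{and}\quad \K(\Xi\otimes f) = \K(\Xi\otimes g) \]
for all objects $\Xi$ such that $\V(\Xi\otimes\Phi) \neq \emptyset$.
\end{definition}

\begin{proposition}
$\Lens$ is separated.
\end{proposition}

\begin{proof}
Parallel lenses out of $(\emptyset,S)$ are equal.
In the remaining case take $\Xi = I$.
Then $\V(f)$ is the view of $f$, and the values of $\K(f)$ on constant functions give its update.
\end{proof}

\begin{definition}[\cite{bhz,atkey}]
A \define{context} for a pair of objects $\Phi,\Psi$ is a triple $(\Xi,h,k)$ with $h \in \V(\Xi\otimes\Phi)$ and $k \in \K(\Xi\otimes\Psi)$, modulo the equivalence relation generated by \define{sliding}:
\[ (\Xi',(e\otimes\Phi)h,k) \sim (\Xi,h,k(e\otimes\Psi)) \qquad \text{for } e : \Xi\to\Xi'. \]
The set of contexts is written $\Ctx(\Phi,\Psi)$.
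\end{definition}

In $\Lens$ a state of $\Xi\otimes\Phi$ is uniquely of the form $h_1\otimes h_2$.
Sending a context to $(h_2,k(h_1\otimes\Psi))$ therefore gives a bijection $\Ctx(\Phi,\Psi) \cong \V(\Phi)\times\K(\Psi)$, which recovers the contexts of \cite{hedges}.
Over any base, a context in $\Ctx(I,\Psi)$ has an \define{associated effect} $k(h\otimes\Psi)$, and a context in $\Ctx(\Phi,I)$ has an \define{associated state} $(k\otimes\Phi)h$.
Both are invariant under sliding.

\section{Open games and morphisms}

This section recalls the operations on open games.
For $\cL = \Lens$ they are those of \cite{hedges}.

\begin{definition}
An \define{open game} $\cG : \Phi\pto\Psi$ has a set $\Sigma(\cG)$ of strategy profiles, a lens $\cG(\sigma) : \Phi\to\Psi$ for each profile $\sigma$, and a \define{best response relation} $\B_\cG(c)$ on $\Sigma(\cG)$ for each $c \in \Ctx(\Phi,\Psi)$.
It is \define{closed} if $\Phi = \Psi = I$.
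An \define{equilibrium} of a closed game is a profile $\sigma$ with $(\sigma,\sigma) \in \B_\cG(I,\id,\id)$.
\end{definition}

We regard a lens as an open game with one strategy profile, which is a best response to itself in every context.
The game obtained from $\id_\Phi$ is written $\un(\Phi)$.

\begin{definition}
For $\cG : \Phi\pto\Psi$ and $\cH : \Psi\pto\Theta$, the game $\cH\odot\cG$ has profiles $\Sigma(\cG)\times\Sigma(\cH)$ and lenses $\cH(\tau)\cG(\sigma)$.
In the context $(\Xi,h,k)$ it relates $(\sigma,\tau)$ to $(\sigma',\tau')$ iff
\[ (\sigma,\sigma') \in \B_\cG(\Xi,h,k(\Xi\otimes\cH(\tau))) \quad\text{and}\quad (\tau,\tau') \in \B_\cH(\Xi,(\Xi\otimes\cG(\sigma))h,k). \]
For $\cG_i : \Phi_i\pto\Psi_i$, the game $\cG_1\otimes\cG_2$ has profiles $\Sigma(\cG_1)\times\Sigma(\cG_2)$ and lenses $\cG_1(\sigma_1)\otimes\cG_2(\sigma_2)$.
In the context $(\Xi,h,k)$ it relates $(\sigma_1,\sigma_2)$ to $(\sigma_1',\sigma_2')$ iff
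\[ (\sigma_2,\sigma_2') \in \B_{\cG_2}(\Xi\otimes\Phi_1,\ h,\ k(\Xi\otimes\cG_1(\sigma_1)\otimes\Psi_2)) \]
and the same holds after exchanging the two factors using the symmetry of $\cL$.
\end{definition}

\begin{definition}
Let $\cG : \Phi\pto\Psi$ and $\cG' : \Phi'\pto\Psi'$, and let $a : \Sigma(\cG)\to\Sigma(\cG')$ be a function.
\begin{itemize}
\item It is a \define{covariant morphism} over $s : \Phi\to\Phi'$ and $t : \Psi\to\Psi'$ if $t\,\cG(\sigma) = \cG'(a\sigma)\,s$ for all $\sigma$, and $a\times a$ maps $\B_\cG(\Xi,h,k(\Xi\otimes t))$ into $\B_{\cG'}(\Xi,(\Xi\otimes s)h,k)$ for all $(\Xi,h,k) \in \Ctx(\Phi,\Psi')$.
\item It is a \define{contravariant morphism} over $s : \Phi'\to\Phi$ and $t : \Psi'\to\Psi$ if $\cG(\sigma)\,s = t\,\cG'(a\sigma)$ for all $\sigma$, and $a\times a$ maps $\B_\cG(\Xi,(\Xi\otimes s)h,k)$ into $\B_{\cG'}(\Xi,h,k(\Xi\otimes t))$ for all $(\Xi,h,k) \in \Ctx(\Phi',\Psi)$.
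\end{itemize}
When $s$ and $t$ are identities the notions coincide, and $a$ is called a \define{globular morphism}.
\end{definition}

Over $\Lens$ the second notion is the one in \cite{hedges}.
The morphisms of \cite{gkln} are of the first kind, with $s$ an identity, $t$ a function on moves, and equilibrium predicates in place of best responses.

The next proposition is the calculation behind the monoidal categories of open games in \cite{ghwz,bhz,atkey}.

\begin{proposition}\label{prop:structure}
The canonical bijections between products of strategy sets give
\begin{itemize}
\item globular isomorphisms expressing associativity and unitality of $\odot$;
\item globular isomorphisms $\un(\Phi\otimes\Psi) \cong \un(\Phi)\otimes\un(\Psi)$ and
\[ (\cH_1\otimes\cH_2)\odot(\cG_1\otimes\cG_2) \cong (\cH_1\odot\cG_1)\otimes(\cH_2\odot\cG_2); \]
\item invertible covariant morphisms expressing associativity, unitality and symmetry of $\otimes$, over the corresponding structure morphisms of $\cL$.
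\end{itemize}
\end{proposition}

\begin{proof}
Given in the appendix.
\end{proof}

\section{The category of zigzags}

Any two lenses $\lambda : \Phi\to\Psi$ and $\mu : \Gamma\to\Delta$ determine a commuting square
\[
\begin{array}{ccc}
\Phi\otimes\Gamma & \xrightarrow{\ \lambda\otimes\Gamma\ } & \Psi\otimes\Gamma \\[3pt]
{\scriptstyle \Phi\otimes\mu}\big\downarrow\quad & & \quad\big\downarrow{\scriptstyle \Psi\otimes\mu} \\[3pt]
\Phi\otimes\Delta & \xrightarrow{\ \lambda\otimes\Delta\ } & \Psi\otimes\Delta.
\end{array}
\]
If $\mu$ is to act forwards and $\lambda$ backwards, there are two routes from the top right corner to the bottom left.
A monoidal structure has to identify them.

\begin{definition}
A \define{cone} for $(\lambda,\mu)$ is a pair $p \in \V(\Psi\otimes\Gamma)$, $q \in \V(\Phi\otimes\Delta)$ with $(\Psi\otimes\mu)p = (\lambda\otimes\Delta)q$.
A \define{filler} for it is a state $w$ of $\Phi\otimes\Gamma$ with $p = (\lambda\otimes\Gamma)w$ and $q = (\Phi\otimes\mu)w$.

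A \define{cocone} is a pair $k \in \K(\Psi\otimes\Gamma)$, $l \in \K(\Phi\otimes\Delta)$ with $k(\lambda\otimes\Gamma) = l(\Phi\otimes\mu)$.
A \define{filler} for it is an effect $z$ of $\Psi\otimes\Delta$ with $k = z(\Psi\otimes\mu)$ and $l = z(\lambda\otimes\Delta)$.

The lenses $\lambda$ and $\mu$ are \define{independent} if either there is no cone, or every cone and every cocone has a filler.
\end{definition}

Independence is symmetric in $\lambda$ and $\mu$.
An isomorphism is independent of every lens, since the square is then both a pullback and a pushout.

\begin{definition}
A \define{monoidal class} is a class of lenses that contains the class $\Iso$ of isomorphisms and is closed under composition and tensor.
An \define{independent pair} is a pair $(\cM,\cN)$ of monoidal classes such that every $\mu\in\cM$ is independent of every $\lambda\in\cN$.
Pairs are ordered by inclusion in both coordinates.
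\end{definition}

In this section and the next, $\cL$ is separated and $(\cM,\cN)$ is an independent pair.

\begin{definition}
The category $\Zig(\cM,\cN)$ of \define{zigzags} has the objects of $\cL$.
It is generated by a morphism $\mu^+ : \Gamma\to\Delta$ for each $\mu : \Gamma\to\Delta$ in $\cM$, and a morphism $\lambda^- : \Psi\to\Phi$ for each $\lambda : \Phi\to\Psi$ in $\cN$, subject to these relations:
\begin{itemize}
\item[(Z1)] $(-)^+$ is a functor on $\cM$, and $(-)^-$ is a functor on $\cN^\op$;
\item[(Z2)] $i^+ = (i^{-1})^-$ for every isomorphism $i$;
\item[(Z3)] $(\lambda\otimes\Delta)^-(\Psi\otimes\mu)^+ = (\Phi\otimes\mu)^+(\lambda\otimes\Gamma)^-$ for all $\mu\in\cM$ and $\lambda\in\cN$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:zig}
$\Zig(\cM,\cN)$ has a symmetric monoidal structure for which $(-)^+$ and $(-)^-$ are strict symmetric monoidal functors.
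\end{proposition}

\begin{proof}
Given in the appendix.
\end{proof}

To each generator we attach a relation $\rho$ between the states of its source and target, and a relation $\kappa$ between their effects:
\[
\rho_{\mu^+} = \{(h,\mu h)\}, \quad \kappa_{\mu^+} = \{(k\mu,k)\}, \qquad
\rho_{\lambda^-} = \{(\lambda h,h)\}, \quad \kappa_{\lambda^-} = \{(k,k\lambda)\}.
\]
We extend these to words in the generators by composing relations.

\begin{proposition}\label{prop:relations}
For a zigzag $f$, the relation $\rho_f$ does not depend on the word representing $f$.
If $\rho_f \neq \emptyset$, then neither does $\kappa_f$.
\end{proposition}

\begin{proof}
Both assignments respect (Z1) and (Z2).
On the left side of (Z3), $\rho$ is the set of all cones and $\kappa$ is the set of cocones with a filler.
On the right side, $\rho$ is the set of cones with a filler and $\kappa$ is the set of all cocones.
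By independence the two values of $\rho$ agree, and if they are nonempty then the two values of $\kappa$ agree.
Finally, when $\rho_f \neq \emptyset$, every subword of every word representing $f$ has nonempty $\rho$.
\end{proof}

\section{The double category of open games}

We use the definition of symmetric monoidal pseudo double category in \cite[section 2]{hs}.
Games are horizontal and zigzags are vertical.
A 2-cell is \define{over} $(s,t)$ if these are its left and right boundaries.

\begin{definition}\label{def:cell}
Let $\cG : \Phi\pto\Psi$ and $\cG' : \Phi'\pto\Psi'$ be open games, and let $s : \Phi\to\Phi'$ and $t : \Psi\to\Psi'$ be zigzags.
A \define{mixed morphism} $\cG\to\cG'$ over $(s,t)$ is a function $a : \Sigma(\cG)\to\Sigma(\cG')$ such that, for every object $\Xi$, every $(h,h') \in \rho_{\Xi\otimes s}$ and every $\sigma\in\Sigma(\cG)$,
\begin{itemize}
\item[(M1)] $\big((\Xi\otimes\cG(\sigma))h,\ (\Xi\otimes\cG'(a\sigma))h'\big) \in \rho_{\Xi\otimes t}$,
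\end{itemize}
and moreover, for every $(k,k') \in \kappa_{\Xi\otimes t}$,
\begin{itemize}
\item[(M2)] $\big(k(\Xi\otimes\cG(\sigma)),\ k'(\Xi\otimes\cG'(a\sigma))\big) \in \kappa_{\Xi\otimes s}$;
\item[(M3)] whenever $(\sigma,\sigma') \in \B_\cG(\Xi,h,k)$, also $(a\sigma,a\sigma') \in \B_{\cG'}(\Xi,h',k')$.
\end{itemize}
\end{definition}

The relations $\kappa$ used here are well defined, because $(h,h')$ and (M1) show that the corresponding relations $\rho$ are nonempty.

\begin{proposition}\label{prop:compare}
The functors $(-)^+$ and $(-)^-$ are faithful.
For $s,t\in\cM$, the mixed morphisms over $(s^+,t^+)$ are exactly the covariant morphisms over $s,t$.
For $s,t\in\cN$, those over $(s^-,t^-)$ are exactly the contravariant morphisms over $s,t$.
\end{proposition}

\begin{proof}
Let $\mu : \Gamma\to\Delta$ be in $\cM$.
By proposition \ref{prop:relations}, the zigzag $\Xi\otimes\mu^+$ determines $\V(\Xi\otimes\mu)$, and it determines $\K(\Xi\otimes\mu)$ if $\Xi\otimes\Gamma$ has a state.
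By separation, $\mu^+$ determines $\mu$.

Over $(s^+,t^+)$, conditions (M1) and (M2) say that $\Xi\otimes t\,\cG(\sigma)$ and $\Xi\otimes\cG'(a\sigma)\,s$ have the same images under $\V$ and $\K$ whenever $\Xi\otimes\Phi$ has a state.
By separation this is equivalent to $t\,\cG(\sigma) = \cG'(a\sigma)\,s$.
Condition (M3) is the covariant condition on best responses.
The contravariant case is the same argument with the converse relations, applied to $\cG(\sigma)\,s$ and $t\,\cG'(a\sigma)$.
\end{proof}

\begin{proposition}\label{prop:compose}
Let $a : \cG\to\cG'$ be a mixed morphism over $(s,t)$.
\begin{itemize}
\item If $a' : \cG'\to\cG''$ is a mixed morphism over $(s',t')$, then $a'a$ is one over $(s's,t't)$.
\item If $b : \cH\to\cH'$ is a mixed morphism over $(t,r)$, then $a\times b : \cH\odot\cG\to\cH'\odot\cG'$ is one over $(s,r)$.
\end{itemize}
Also, each zigzag $f : \Phi\to\Phi'$ has a unique mixed morphism $\un(f) : \un(\Phi)\to\un(\Phi')$ over $(f,f)$.
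\end{proposition}

\begin{proof}
Given in the appendix.
\end{proof}

\begin{proposition}\label{prop:tensor}
If $a_i : \cG_i\to\cG_i'$ are mixed morphisms over $(s_i,t_i)$ for $i=1,2$, then $a_1\times a_2 : \cG_1\otimes\cG_2\to\cG_1'\otimes\cG_2'$ is a mixed morphism over $(s_1\otimes s_2,\ t_1\otimes t_2)$.
\end{proposition}

\begin{proof}
Given in the appendix.
\end{proof}

Recall that a horizontal 1-cell $M : \Gamma\pto\Delta$ is a \define{companion} of a vertical morphism $m : \Gamma\to\Delta$ if there are 2-cells
\[ \un(\Gamma)\to M \ \text{ over } (\id,m), \qquad M\to\un(\Delta) \ \text{ over } (m,\id), \]
whose vertical composite is $\un(m)$ and whose horizontal composite is $\id_M$ up to unitors.
Dually, $N : \Phi\pto\Psi$ is a \define{conjoint} of $n : \Psi\to\Phi$ if there are 2-cells
\[ \un(\Psi)\to N \ \text{ over } (n,\id), \qquad N\to\un(\Phi) \ \text{ over } (\id,n) \]
satisfying the analogous equations.
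A double category is \define{framed} if every vertical morphism has both.
We use two standard facts \cite{framed}, \cite[section 3]{hs}.
Companions, and likewise conjoints, are closed under composition and, in a monoidal double category, under tensor.
A companion of a vertical morphism is left adjoint to any conjoint of it in the horizontal bicategory.

\begin{theorem}\label{thm:main}
Let $\cL$ be a separated symmetric monoidal category and let $(\cM,\cN)$ be an independent pair.
Then there is a symmetric monoidal pseudo double category $\Game(\cM,\cN)$ with vertical category $\Zig(\cM,\cN)$, open games as horizontal 1-cells and mixed morphisms as 2-cells.
Moreover:
\begin{enumerate}
\item its globular 2-cells are exactly the globular morphisms;
\item $\cM$ and $\cN^\op$ embed faithfully in the vertical category, and the 2-cells over them are exactly the covariant and the contravariant morphisms respectively;
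\item each $\mu\in\cM$ is a companion of $\mu^+$, and each $\lambda\in\cN$ is a conjoint of $\lambda^-$.
\end{enumerate}
\end{theorem}

\begin{proof}
Propositions \ref{prop:compose} and \ref{prop:tensor} provide the operations on 2-cells.
Identity functions and the isomorphisms of proposition \ref{prop:structure} are 2-cells by proposition \ref{prop:compare}.
The source and target functors preserve the tensor and its constraints strictly by construction.

The remaining axioms, namely functoriality, naturality and coherence, are equations between 2-cells.
A 2-cell between given games is determined by its two boundaries and its function on strategy profiles.
On boundaries the equations hold by proposition \ref{prop:zig}.
On strategy profiles, both $\odot$ and $\otimes$ are the cartesian product and all constraints are its canonical bijections, so the equations follow from functoriality, naturality and coherence for $(\Set,\times)$.

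Claims 1 and 2 are proposition \ref{prop:compare}.
For claim 3, each of the four required 2-cells is the unique function between one-element sets.
It is a covariant or contravariant morphism, since the square of lenses commutes trivially and all the best response relations are total.
The equations again hold on boundaries and on strategy profiles.
\end{proof}

The pairs $(\Iso,\cL)$ and $(\cL,\Iso)$ are always independent.
By (Z2) and faithfulness, their vertical categories are $\cL^\op$ and $\cL$.
In particular $\Game(\Iso,\Lens)$ is the double category of \cite[theorem 1]{hedges}.

\section{Sound extensions}

We now show that no other construction can do without independence.

\begin{definition}
Let $\cL$ be separated.
An \define{extension} is a monoidal pseudo double category $\E$ containing $\Game(\Iso,\Iso)$ as a monoidal sub-double category.
It is \define{sound} if it has no globular 2-cell from a closed game with an equilibrium to a closed game without one.
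\end{definition}

An extension may have any further objects, 1-cells and 2-cells, and its 2-cells need not come from functions on strategies.
By theorem \ref{thm:main}, each $\Game(\cM,\cN)$ is a sound extension.
Also by that theorem, an extension containing both $\Game(\cM,\Iso)$ and $\Game(\Iso,\cN)$ has the members of $\cM$ as companions and those of $\cN$ as conjoints, whether or not $\cM$ and $\cN$ are independent.

\begin{proposition}\label{prop:paste}
Let $\E$ be an extension and let $\lambda : \Phi\to\Psi$ and $\mu : \Gamma\to\Delta$ be lenses.
Assume one of the following in $\E$:
\begin{enumerate}
\item[(a)] $\mu$ is a companion and $\lambda$ is a conjoint;
\item[(b)] $\lambda$ has a left adjoint in the horizontal bicategory;
\item[(c)] $\mu$ has a right adjoint in the horizontal bicategory.
\end{enumerate}
Let $\cP : I\pto\Psi\otimes\Gamma$, $\cQ : I\pto\Phi\otimes\Delta$, $\cP' : \Psi\otimes\Gamma\pto I$ and $\cQ' : \Phi\otimes\Delta\pto I$ be games with globular morphisms
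\[ \alpha : (\Psi\otimes\mu)\odot\cP \to (\lambda\otimes\Delta)\odot\cQ, \qquad \beta : \cP'\odot(\lambda\otimes\Gamma) \to \cQ'\odot(\Phi\otimes\mu). \]
Then $\E$ has a globular 2-cell $\cP'\odot\cP \to \cQ'\odot\cQ$.
\end{proposition}

\begin{proof}
Given in the appendix.
\end{proof}

\begin{theorem}\label{thm:converse}
Let $\cL$ be separated.
Assume either that every object has an effect, or that $\otimes : \V(\Phi)\times\V(\Psi)\to\V(\Phi\otimes\Psi)$ is always bijective.
\begin{enumerate}
\item Let $\cM$ and $\cN$ be monoidal classes.
There is a sound extension in which all members of $\cM$ are companions and all members of $\cN$ are conjoints if and only if $(\cM,\cN)$ is an independent pair.
\item A lens with a left or right adjoint in the horizontal bicategory of a sound extension is independent of every lens.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency in claim 1 is theorem \ref{thm:main}.
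For everything else, by proposition \ref{prop:paste} and the symmetry of independence, it is enough to prove the following.
If $\lambda$ and $\mu$ are not independent, then there are $\cP,\cQ,\cP',\cQ',\alpha,\beta$ as in that proposition such that $\cP'\odot\cP$ has an equilibrium and $\cQ'\odot\cQ$ has none.

For a state $p$ and a set $T$ of effects of the same object, let $[p \mid T]$ be the game with one profile, whose lens is $p$, and in which that profile is a best response to itself exactly when the associated effect of the context lies in $T$.
Define $[k \mid T]$ dually for an effect $k$ and a set $T$ of states.

Suppose first that there is a cone $(p,q)$ and a cocone $(k,l)$ without a filler.
Put
\[ \cP = [p \mid \{k\}], \qquad \cQ = [q \mid \K(\Phi\otimes\Delta)\setminus\{l\}], \qquad \cP' = k, \qquad \cQ' = l. \]
The source and target of $\alpha$ have one profile each, and their lenses agree because $(p,q)$ is a cone.
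In a context with associated effect $z$, their best response conditions are $z(\Psi\otimes\mu) = k$ and $z(\lambda\otimes\Delta) \neq l$ respectively.
The first implies the second because there is no filler, so $\alpha$ exists.
The source and target of $\beta$ are both given by the lens $k(\lambda\otimes\Gamma) = l(\Phi\otimes\mu)$, so $\beta$ exists.
The only profile of $\cP'\odot\cP$ is an equilibrium, and the only profile of $\cQ'\odot\cQ$ is not.

Otherwise there is a cone $(p,q)$ without a filler.
This cannot happen if $\V$ takes tensors to cartesian products, since the image of the square is then a pullback of sets.
So every object has an effect, and an effect of $\Psi\otimes\Delta$ yields a cocone $(k,l)$.
Put
\[ \cP = p, \qquad \cQ = q, \qquad \cP' = [k \mid \{p\}], \qquad \cQ' = [l \mid \V(\Phi\otimes\Delta)\setminus\{q\}]. \]
Now $\alpha$ exists because $(p,q)$ is a cone.
The morphism $\beta$ exists because $(k,l)$ is a cocone and $(\lambda\otimes\Gamma)w = p$ implies $(\Phi\otimes\mu)w \neq q$.
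Again $\cP'\odot\cP$ has an equilibrium and $\cQ'\odot\cQ$ has none.
\end{proof}

The obstruction comes entirely from the tensor.
If (Z3) is omitted, then $\Xi\otimes-$ is still a functor on zigzags, and $\rho$ and $\kappa$ are well defined for arbitrary monoidal classes.
The proofs of propositions \ref{prop:compare} and \ref{prop:compose} are unchanged.
So all covariant and contravariant morphisms do lie in one pseudo double category with the expected globular 2-cells.
Over $\Lens$, the next section shows that this double category has no monoidal structure making it an extension.

\section{The nine maximal pairs}

In this section $\cL = \Lens$, which satisfies the hypotheses of theorem \ref{thm:converse}.

\begin{definition}
A lens $\Phi\to\Psi$ is \define{degenerate} if it has no context, that is, if $\V(\Phi)$ or $\K(\Psi)$ is empty.
\end{definition}

If $\lambda$ is nondegenerate then $\V(\lambda)$ and $\K(\lambda)$ are functions between nonempty sets.
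Thus the nondegenerate lenses are those between pairs of nonempty sets.

Splitting a function into its two output coordinates gives a bijection
\[ \K(\Psi\otimes\Delta) \cong \K(\Psi)^{\V(\Delta)} \times \K(\Delta)^{\V(\Psi)}. \]
In these coordinates, for $\lambda : \Phi\to\Psi$ and $\mu : \Gamma\to\Delta$,
\begin{equation}\label{eq:K}
\K(\lambda\otimes\mu)(z_1,z_2) = \big(\K(\lambda)\,z_1\,\V(\mu),\ \K(\mu)\,z_2\,\V(\lambda)\big).
\end{equation}

\begin{proposition}\label{prop:lifting}
A degenerate lens is independent of every lens.
Nondegenerate lenses $\lambda$ and $\mu$ are independent iff all of the following hold:
\begin{itemize}
\item[(I1)] $\V(\mu)$ or $\K(\lambda)$ is injective;
\item[(I2)] $\V(\mu)$ or $\K(\lambda)$ is surjective;
\item[(I3)] $\V(\lambda)$ or $\K(\mu)$ is injective;
\item[(I4)] $\V(\lambda)$ or $\K(\mu)$ is surjective.
\end{itemize}
\end{proposition}

\begin{proof}
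Given in the appendix.
\end{proof}

\begin{definition}
Consider these conditions on a lens $\lambda$:
\begin{center}
\begin{tabular}{ll@{\qquad}ll}
$E_0$: & $\V(\lambda)$ injective and $\K(\lambda)$ surjective & $F_0$: & $\V(\lambda)$ surjective and $\K(\lambda)$ injective \\
$E_1$: & $\V(\lambda)$ injective & $F_1$: & $\V(\lambda)$ surjective \\
$E_2$: & no condition & $F_2$: & no condition
\end{tabular}
\end{center}
For $0 \leq i,j \leq 2$, the class $\cA_{ij}$ consists of the degenerate lenses and the lenses satisfying $E_i$ and $F_j$.
The \define{type} of a monoidal class is the least pair $(i,j)$ such that the class is contained in $\cA_{ij}$.
\end{definition}

\begin{proposition}\label{prop:types}
Each $\cA_{ij}$ is a monoidal class of type $(i,j)$, and the nondegenerate members of $\cA_{00}$ are invertible.
In any monoidal class of type $(i,j)$:
\begin{itemize}
\item some nondegenerate member has non-injective $\V$ iff $i = 2$, and some has non-surjective $\K$ iff $i \geq 1$;
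\item some nondegenerate member has non-surjective $\V$ iff $j = 2$, and some has non-injective $\K$ iff $j \geq 1$.
\end{itemize}
\end{proposition}

\begin{proof}
Given in the appendix.
\end{proof}

\begin{theorem}\label{thm:nine}
Let $\cM$ and $\cN$ be monoidal classes of ordinary lenses, of types $(i,j)$ and $(i',j')$.
They form an independent pair iff
\[ i + j' \leq 2 \quad\text{and}\quad j + i' \leq 2. \]
There are exactly nine maximal independent pairs, namely $(\cA_{ij},\cA_{2-j,\,2-i})$ for $0 \leq i,j \leq 2$.
Each gives a sound symmetric monoidal pseudo double category.
In every sound extension, the lenses that are companions and the lenses that are conjoints form a pair contained in one of these nine.
\end{theorem}

\begin{proof}
We apply propositions \ref{prop:lifting} and \ref{prop:types}.
Condition (I1) fails for some nondegenerate $\mu\in\cM$ and $\lambda\in\cN$ iff $i = 2$ and $j' \geq 1$.
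Condition (I4) fails for some such pair iff $j' = 2$ and $i \geq 1$.
So one of them fails iff $i + j' \geq 3$.
In the same way, (I2) or (I3) fails iff $j + i' \geq 3$.

It follows that the nine listed pairs are independent and that every independent pair is contained in one of them.
Since $\cA_{ij}$ has type $(i,j)$, none of the nine is contained in another.
The remaining claims follow from theorems \ref{thm:main} and \ref{thm:converse}, because the lenses that are companions in an extension form a monoidal class, as do those that are conjoints.
\end{proof}

Leaving aside degenerate lenses, the nine pairs are as follows.
\begin{center}
\begin{tabular}{c|l|l}
$(i,j)$ & acting covariantly & acting contravariantly \\ \hline
$(0,0)$ & invertible & all \\
$(2,2)$ & all & invertible \\
$(1,0)$ & $\V$ bijective, $\K$ injective & $\V$ surjective \\
$(2,1)$ & $\V$ surjective & $\V$ bijective, $\K$ injective \\
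$(0,1)$ & $\V$ bijective, $\K$ surjective & $\V$ injective \\
$(1,2)$ & $\V$ injective & $\V$ bijective, $\K$ surjective \\
$(1,1)$ & $\V$ bijective & $\V$ bijective \\
$(0,2)$ & $\V$ injective, $\K$ surjective & $\V$ injective, $\K$ surjective \\
$(2,0)$ & $\V$ surjective, $\K$ injective & $\V$ surjective, $\K$ injective
\end{tabular}
\end{center}

Write $2 = \{0,1\}$, let $\delta : (2,1)\to I$ be the unique effect, and let $\pi : I\to(2,1)$ be the state $0$.

\begin{corollary}\label{cor:maximal}
If $\delta$ and $\pi$ are conjoints in a sound extension over $\Lens$, then every nondegenerate lens that is a companion in it is invertible.
In particular no sound extension contains both $\Game(\Iso,\Lens)$ and $\Game(\Lens,\Iso)$.
\end{corollary}

\begin{proof}
The conjoints have type $(2,2)$, so the companions have type $(0,0)$.
\end{proof}

In \cite{hedges} the boundaries of states of games are reversed effects, such as $\delta$, and the boundaries of the projections from an external choice are reversed injections, such as $\pi$.
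So the first row of the table is the only one that accommodates both of these features.

\begin{corollary}\label{cor:framed}
Let $\E$ be a sound extension containing $\Game(\Iso,\Lens)$, and let $\lambda$ be a nondegenerate lens.
Then $\lambda^-$ has a companion in $\E$ iff $\lambda$ is invertible.
In particular $\E$ is not framed.
\end{corollary}

\begin{proof}
If $\lambda$ is invertible then $\lambda^{-1}$ is a companion of $\lambda^-$.
Conversely, a companion of $\lambda^-$ is left adjoint to its conjoint $\lambda$, so $\lambda$ is independent of every lens by theorem \ref{thm:converse}.
The class of all lenses has type $(2,2)$, so each of the four properties of $\mu$ in (I1)--(I4) fails for some nondegenerate $\mu$.
Hence $\V(\lambda)$ and $\K(\lambda)$ are bijective, and $\lambda$ is invertible by proposition \ref{prop:types}.
\end{proof}

\section{Bayesian open games}

Let $D$ be the monad of finitely supported probability distributions.

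\begin{definition}[\cite{riley,bhz}]
The symmetric monoidal category $\SLens$ of \define{stochastic lenses} is the category of optics over the Kleisli category of $D$, here restricted to pairs of nonempty sets.
A morphism $(X,S)\to(Y,R)$ is represented by a set $M$ and functions $f : X\to D(M\times Y)$ and $g : M\times R\to D(S)$.
Representatives are identified by sliding a stochastic map $M\to D(M')$ between $f$ and $g$.
\end{definition}

Open games over $\SLens$ are the Bayesian open games of \cite{bhz} on nonempty sets.
Here $\V(X,S) = D(X)$ and $\K(X,S) = D(S)^X$.
Each nondegenerate ordinary lens gives a stochastic lens with $M = X$, and this assignment respects composition and tensor \cite{riley}.
We write $\cA'_{ij}$ for the image of the nondegenerate members of $\cA_{ij}$.

\begin{theorem}\label{thm:bayes}
$\SLens$ is separated and each of its objects has an effect, so theorems \ref{thm:main} and \ref{thm:converse} apply to it.
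Furthermore:
\begin{enumerate}
\item A stochastic lens that is independent of every stochastic lens is invertible.
Hence $(\Iso,\SLens)$ and $(\SLens,\Iso)$ are maximal independent pairs, and no sound extension containing $\Game(\Iso,\SLens)$ is framed.
\item The pair $(\cA'_{ij},\cA'_{2-j,\,2-i})$ is independent in $\SLens$ iff $(i,j) \neq (2,0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given in the appendix.
\end{proof}

The pair $(2,0)$ is lost because a joint distribution is not determined by its marginals.

\section{Examples: Perturbed payoffs and matching pennies}

Both examples are over $\Lens$.
For a nonempty set $Y$ and $\varepsilon\geq0$, let $\cD_Y^\varepsilon : I\pto(Y,\R)$ be the game whose profiles are the elements of $Y$, each playing the corresponding state.
Given $k : Y\to\R$, it relates $y$ to $y'$ iff $k(y') \geq k(y'') - \varepsilon$ for all $y''$.
By the definition of $\otimes$, the fixed points of the best response relation of $\bigotimes_i\cD^\varepsilon_{Y_i}$ at a payoff function $k$ are the pure $\varepsilon$-Nash equilibria of $k$.

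The first example lies in $\Game(\cA_{11},\cA_{11})$.
Fix $\varepsilon>0$ and define lenses $\mu,\lambda : (Y,\R)\to(Y,\R\times[-\varepsilon,\varepsilon])$ with identity views and updates
\[ u_\mu(y,(r,e)) = r, \qquad u_\lambda(y,(r,e)) = r+e. \]
Let $f = \lambda^-\mu^+$.
For $\Xi = (Z,T)$, the relation $\rho_{\Xi\otimes f}$ is the identity.
Two functions $Z\times Y\to T\times\R$ are related by $\kappa_{\Xi\otimes f}$ iff their $T$-components agree and their real components differ everywhere by at most $\varepsilon$.
So neither $\kappa_f$ nor its converse is a function, and $f$ is not a lens of either variance.

The identity of $Y$ is a mixed morphism $\cD^0_Y\to\cD^{2\varepsilon}_Y$ over $(\id,f)$.
Indeed (M1) is immediate, (M2) involves only the $T$-components, and (M3) is the triangle inequality.
By proposition \ref{prop:tensor} these morphisms can be tensored.
The resulting 2-cell expresses the familiar fact that a Nash equilibrium remains a $2\varepsilon$-equilibrium under every perturbation of the payoffs of size at most $\varepsilon$.

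The second example shows that soundness can fail using only utility-maximising players, without the artificial games in the proof of theorem \ref{thm:converse}.
Let $Y = 2\times2$, and let $U : Y\to\R^2$ be the payoff function of matching pennies, equal to $(1,-1)$ on the diagonal and $(-1,1)$ elsewhere.
Take the unique lenses
\[ \lambda : I\to\Psi = (1,\R^2), \qquad \mu : \Gamma = (Y,1)\to I, \]
so that $\Psi\otimes\Gamma = (Y,\R^2)$.
Let $\nu$ be the endomorphism of $(Y,\R^2)$ with identity view and update $(y,r)\mapsto r+U(y)$.
Regarding $U$ and $-U$ as effects, put
\[ \cP = \nu\odot(\cD^0_2\otimes\cD^0_2), \qquad \cQ = U\odot(\cD^0_2\otimes\cD^0_2), \qquad \cP' = -U, \qquad \cQ' = \un(I). \]

A context for $(\Psi\otimes\mu)\odot\cP$ supplies a constant $r\in\R^2$, and the players then face the payoffs $U+r$.
Constants do not affect best responses, so this game is isomorphic to $\lambda\odot\cQ$, which gives $\alpha$.
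There is only one lens $\Gamma\to I$, which gives $\beta$.
Suppose now that an extension lets $\mu$ act covariantly and $\lambda$ contravariantly.
By proposition \ref{prop:paste} it has a globular 2-cell $\cP'\odot\cP\to\cQ'\odot\cQ$.
In the source all payoffs are zero, so every profile is an equilibrium.
The target is matching pennies, which has no pure equilibrium.

\appendix

\begin{proof}[Proof (proposition \ref{prop:structure})]
The equations between lenses are axioms of the symmetric monoidal category $\cL$.
On each side of each isomorphism, the best response relation is a conjunction with one clause for each constituent game, and the clauses for unit games always hold.
It is therefore enough to see that each constituent receives the same context on both sides.
Let the outer context be $(\Xi,h,k)$.

For associativity and unitality of $\odot$ the two triples are equal.
For associativity, unitality and symmetry of $\otimes$, the first entry of each triple is the tensor of $\Xi$ with the sources of the other constituents, and their lenses are composed into $k$.
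The two sides differ only in the order and bracketing of this first entry and in copies of $I$.
They are identified by sliding a structure isomorphism.

For the interchange isomorphism, let $f_i : \Phi_i\to\Psi_i$ and $g_i : \Psi_i\to\Theta_i$ be the lenses played by $\cG_i$ and $\cH_i$.
On both sides $\cG_2$ receives
\[ (\Xi\otimes\Phi_1,\ h,\ k(\Xi\otimes g_1f_1\otimes g_2)). \]
On the left and right respectively, $\cH_2$ receives
\[ (\Xi\otimes\Psi_1,\ (\Xi\otimes f_1\otimes f_2)h,\ k(\Xi\otimes g_1\otimes\Theta_2)), \qquad
(\Xi\otimes\Phi_1,\ (\Xi\otimes\Phi_1\otimes f_2)h,\ k(\Xi\otimes g_1f_1\otimes\Theta_2)). \]
These are identified by sliding $\Xi\otimes f_1$.
The cases of $\cG_1$ and $\cH_1$ follow by symmetry.
\end{proof}

\begin{proof}[Proof (proposition \ref{prop:zig})]
We first show that isomorphisms can be moved past generators.
Let $i,j$ be isomorphisms.
If $j\mu = \mu'i$ in $\cM$, then $j^+\mu^+ = (\mu')^+i^+$ by (Z1).
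If $j\lambda = \lambda'i$ in $\cN$, then (Z1) and (Z2) give
\[ (\lambda')^-j^+ = (j^{-1}\lambda')^- = (\lambda i^{-1})^- = i^+\lambda^-. \]

Define $\Xi\otimes\mu^+ = (\Xi\otimes\mu)^+$ and $\Xi\otimes\lambda^- = (\Xi\otimes\lambda)^-$, and similarly for $-\otimes\Xi$.
These assignments respect (Z1) and (Z2).
They send the instance of (Z3) for $(\lambda,\mu)$ to the instances for $(\Xi\otimes\lambda,\mu)$ and $(\lambda,\mu\otimes\Xi)$ respectively, up to conjugation by associators, which the first paragraph permits.
So both are functors.

Take as structure morphisms the images under $(-)^+$ of those of $\cL$.
They satisfy the coherence axioms by (Z1), and they are natural in each variable separately by the first paragraph.

It remains to prove
\[ (f\otimes\Delta)(\Phi\otimes g) = (\Psi\otimes g)(f\otimes\Gamma) \]
for zigzags $f : \Phi\to\Psi$ and $g : \Gamma\to\Delta$.
By pasting squares we may assume that both are generators.
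If their signs agree, the equation follows from (Z1) and functoriality of the tensor of $\cL$.
If $f$ is negative and $g$ is positive, it is (Z3).
The last case follows from that one by naturality of the symmetry.
The common value defines $f\otimes g$.
Both $(-)^+$ and $(-)^-$ preserve the tensor, and the latter preserves the structure morphisms by (Z2).
\end{proof}

\begin{proof}[Proof (proposition \ref{prop:compose})]
Fix $\Xi$.
We write $\rho_s$ for $\rho_{\Xi\otimes s}$, and similarly for the other relations.
For a profile $\sigma$ write $g = \Xi\otimes\cG(\sigma)$ and $g' = \Xi\otimes\cG'(a\sigma)$.

For vertical composition, also write $g'' = \Xi\otimes\cG''(a'a\sigma)$.
Given $(h,h'')\in\rho_{s's}$, choose $h'$ with $(h,h')\in\rho_s$ and $(h',h'')\in\rho_{s'}$.
By (M1), $(gh,g'h')\in\rho_t$ and $(g'h',g''h'')\in\rho_{t'}$.
This proves (M1) for $a'a$ and shows that all the relations $\kappa$ below are well defined.
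Given $(k,k'')\in\kappa_{t't}$, choose $k'$ with $(k,k')\in\kappa_t$ and $(k',k'')\in\kappa_{t'}$.
By (M2), $(kg,k'g')\in\kappa_s$ and $(k'g',k''g'')\in\kappa_{s'}$, which proves (M2) for $a'a$.
Condition (M3) follows by passing through the context $(\Xi,h',k')$.

For horizontal composition, fix a profile $\tau$ of $\cH$ and write $e = \Xi\otimes\cH(\tau)$ and $e' = \Xi\otimes\cH'(b\tau)$.
Let $(h,h')\in\rho_s$.
By (M1) for $a$ and then for $b$, we have $(gh,g'h')\in\rho_t$ and $(egh,e'g'h')\in\rho_r$.
Let $(k,k')\in\kappa_r$.
By (M2) for $b$, applied at $(gh,g'h')$, we have $(ke,k'e')\in\kappa_t$.
Then (M2) for $a$ gives $(keg,k'e'g')\in\kappa_s$.
Finally, by (M3), $a$ carries best responses in $(\Xi,h,ke)$ to best responses in $(\Xi,h',k'e')$, and $b$ carries those in $(\Xi,gh,k)$ to those in $(\Xi,g'h',k')$.
Together these are (M3) for $a\times b$.

For $\un(f)$, conditions (M1) and (M2) repeat their hypotheses, and the conclusion of (M3) always holds.
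\end{proof}

\begin{proof}[Proof (proposition \ref{prop:tensor})]
Let $a : \cG\to\cG'$ be a mixed morphism over $(s,t)$, where $\cG' : \Phi'\pto\Psi'$, and let $f : \Gamma\to\Gamma'$ be a zigzag.
We identify the profiles of $\un(\Gamma)\otimes\cG$ with those of $\cG$, so that
\[ \B_{\un(\Gamma)\otimes\cG}(\Xi,h,k) = \B_\cG(\Xi\otimes\Gamma,h,k). \]

First, $a$ is a mixed morphism $\un(\Gamma)\otimes\cG\to\un(\Gamma)\otimes\cG'$ over $(\Gamma\otimes s,\Gamma\otimes t)$.
Its conditions at $\Xi$ are the conditions for the original morphism at $\Xi\otimes\Gamma$, transported along associators.

Second, the identity function is a mixed morphism $\un(\Gamma)\otimes\cG'\to\un(\Gamma')\otimes\cG'$ over $(f\otimes\Phi',f\otimes\Psi')$.
By proposition \ref{prop:compose} it suffices to check this for a generator $f$, and then we may use proposition \ref{prop:compare}.
For $f = \mu^+$, both paths round the square of lenses are $\mu\otimes\cG'(\sigma)$.
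The two best response relations are those of $\cG'$ at
\[ (\Xi\otimes\Gamma,\ h,\ k(\Xi\otimes\mu\otimes\Psi')) \quad\text{and}\quad (\Xi\otimes\Gamma',\ (\Xi\otimes\mu\otimes\Phi')h,\ k), \]
which are the same context by sliding.
For $f = \lambda^-$, both paths are $\lambda\otimes\cG'(\sigma)$, and we slide $\Xi\otimes\lambda$ in the other direction.

Composing these two morphisms vertically, $a$ is a mixed morphism $\un(\Gamma)\otimes\cG\to\un(\Gamma')\otimes\cG'$ over $(f\otimes s,f\otimes t)$.
The symmetries of proposition \ref{prop:structure} are mixed morphisms.
Conjugating by them, $a$ is also a mixed morphism $\cG\otimes\un(\Gamma)\to\cG'\otimes\un(\Gamma')$ over $(s\otimes f,t\otimes f)$.

Now let $\cG_i : \Phi_i\pto\Psi_i$ and $\cG_i' : \Phi_i'\pto\Psi_i'$.
We have mixed morphisms
\begin{align*}
a_1 &: \cG_1\otimes\un(\Phi_2)\to\cG_1'\otimes\un(\Phi_2') &&\text{over } (s_1\otimes s_2,\ t_1\otimes s_2), \\
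a_2 &: \un(\Psi_1)\otimes\cG_2\to\un(\Psi_1')\otimes\cG_2' &&\text{over } (t_1\otimes s_2,\ t_1\otimes t_2).
\end{align*}
Compose them horizontally.
By proposition \ref{prop:structure} there is a globular isomorphism
\[ (\un(\Psi_1)\otimes\cG_2)\odot(\cG_1\otimes\un(\Phi_2)) \cong \cG_1\otimes\cG_2, \]
and likewise for the primed games.
Conjugating the composite by these gives $a_1\times a_2$ over the required boundaries.
\end{proof}

\begin{proof}[Proof (proposition \ref{prop:paste})]
We omit the canonical globular isomorphisms.

(a) Let $\mu$ be a companion of $m : \Gamma\to\Delta$, and let $\lambda$ be a conjoint of $n : \Psi\to\Phi$.
Tensor the four defining 2-cells with identity 2-cells of unit games.
This yields vertical composites
\begin{align*}
&\cP \longrightarrow (\Psi\otimes\mu)\odot\cP \xrightarrow{\ \alpha\ } (\lambda\otimes\Delta)\odot\cQ \longrightarrow \cQ, \\
&\cP' \longrightarrow \cP'\odot(\lambda\otimes\Gamma) \xrightarrow{\ \beta\ } \cQ'\odot(\Phi\otimes\mu) \longrightarrow \cQ'.
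\end{align*}
The first has left boundary $\id_I$ and right boundary $(n\otimes\Delta)(\Psi\otimes m)$.
The second has left boundary $(\Phi\otimes m)(n\otimes\Gamma)$ and right boundary $\id_I$.
Both inner boundaries equal $n\otimes m$, since the tensor is a functor on the vertical category of $\E$.
So the two 2-cells compose horizontally, and the result is globular.

(b) Let $L : \Psi\pto\Phi$ be left adjoint to $\lambda$, with unit $\un(\Psi)\to\lambda\odot L$ and counit $L\odot\lambda\to\un(\Phi)$.
Applying in turn the unit, $\beta$, interchange, $\alpha$ and the counit gives
\begin{align*}
\cP'\odot\cP &\to \cP'\odot(\lambda\otimes\Gamma)\odot(L\otimes\Gamma)\odot\cP
\to \cQ'\odot(\Phi\otimes\mu)\odot(L\otimes\Gamma)\odot\cP \\
&\cong \cQ'\odot(L\otimes\Delta)\odot(\Psi\otimes\mu)\odot\cP
\to \cQ'\odot(L\otimes\Delta)\odot(\lambda\otimes\Delta)\odot\cQ \to \cQ'\odot\cQ.
\end{align*}

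(c) Let $T : \Delta\pto\Gamma$ be right adjoint to $\mu$, with unit $\un(\Gamma)\to T\odot\mu$ and counit $\mu\odot T\to\un(\Delta)$.
Applying in turn the unit, $\alpha$, interchange, $\beta$ and the counit gives
\begin{align*}
\cP'\odot\cP &\to \cP'\odot(\Psi\otimes T)\odot(\Psi\otimes\mu)\odot\cP
\to \cP'\odot(\Psi\otimes T)\odot(\lambda\otimes\Delta)\odot\cQ \\
&\cong \cP'\odot(\lambda\otimes\Gamma)\odot(\Phi\otimes T)\odot\cQ
\to \cQ'\odot(\Phi\otimes\mu)\odot(\Phi\otimes T)\odot\cQ \to \cQ'\odot\cQ. \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof (proposition \ref{prop:lifting})]
Let $\lambda : \Phi\to\Psi$ and $\mu : \Gamma\to\Delta$.
A cone consists of $p = (x,b)$ and $q = (a,y)$ with $x = v_\lambda(a)$ and $y = v_\mu(b)$, and $(a,b)$ fills it.
So every cone has a filler, and a cone exists iff $\V(\Phi)$ and $\V(\Gamma)$ are nonempty.

By \eqref{eq:K}, a cocone consists of four functions
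\[ k_1 : \V(\Gamma)\to\K(\Psi), \quad l_1 : \V(\Delta)\to\K(\Phi), \quad k_2 : \V(\Psi)\to\K(\Gamma), \quad l_2 : \V(\Phi)\to\K(\Delta) \]
satisfying
\begin{equation}\label{eq:squares}
\K(\lambda)\,k_1 = l_1\,\V(\mu), \qquad \K(\mu)\,l_2 = k_2\,\V(\lambda).
\end{equation}
A filler consists of $z_1 : \V(\Delta)\to\K(\Psi)$ and $z_2 : \V(\Psi)\to\K(\Delta)$ with
\[ z_1\V(\mu) = k_1, \quad \K(\lambda)z_1 = l_1, \qquad z_2\V(\lambda) = l_2, \quad \K(\mu)z_2 = k_2. \]
In other words, it is a diagonal for each of the two squares \eqref{eq:squares}.

Suppose that $\lambda$ is degenerate and a cone exists.
Then $\K(\Psi)$ is empty and $\V(\Gamma)$ is not, so there is no function $k_1$ and hence no cocone.
This proves the first claim.

If both lenses are nondegenerate, all eight sets above are nonempty.
Then a cone exists, and each equation in \eqref{eq:squares} has a solution in constant functions.
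The two equations share no unknowns.
So independence means that every square from $\V(\mu)$ to $\K(\lambda)$ has a diagonal, and so does every square from $\V(\lambda)$ to $\K(\mu)$.

It remains to prove an elementary fact about functions $f : B\to Y$ and $g : U\to W$ between nonempty sets.
Every commuting square $gx = yf$ has a diagonal iff at least one of $f,g$ is injective and at least one is surjective.

Suppose $f(b_0) = f(b_1)$ and $g(u_0) = g(u_1)$, with $b_0\neq b_1$ and $u_0\neq u_1$.
Let $x$ send $b_1$ to $u_1$ and everything else to $u_0$, and let $y$ be constant at $g(u_0)$.
This square has no diagonal.
Suppose instead that $y_0$ is outside the image of $f$ and $w_0$ is outside the image of $g$.
Let $x$ be constant at some $u_0$, and let $y$ send $y_0$ to $w_0$ and everything else to $g(u_0)$.
This square has no diagonal either.

Conversely, the condition says that one of the functions is bijective, or that one is injective and the other surjective.
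A bijection gives a diagonal at once.
If $f$ is surjective and $g$ is injective, then $x$ is constant on the fibres of $f$, and the induced function on $Y$ is a diagonal.
If $f$ is injective and $g$ is surjective, define the diagonal by $x$ on the image of $f$, and elsewhere by choosing a $g$-preimage of the value of $y$.
\end{proof}

\begin{proof}[Proof (proposition \ref{prop:types})]
Isomorphisms satisfy all six conditions.
If a composite or a tensor of lenses is nondegenerate, then so are both factors.
For a composite this is because states can be pushed forwards and effects backwards.
For a tensor it is because a nonempty product of two sets has nonempty factors.
So closure need only be checked for nondegenerate lenses.

Closure under composition follows from functoriality of $\V$ and $\K$.
Conditions $E_1$ and $F_1$ are closed under tensor because $\V(\lambda\otimes\mu) = \V(\lambda)\times\V(\mu)$.
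The function $z\mapsto\K(\lambda)\,z\,\V(\mu)$ is surjective if $\K(\lambda)$ is surjective and $\V(\mu)$ is injective, since all the sets are nonempty.
It is injective if $\K(\lambda)$ is injective and $\V(\mu)$ is surjective.
By \eqref{eq:K}, $E_0$ and $F_0$ are closed under tensor too.

The type of $\cA_{ij}$ is exactly $(i,j)$ because of four examples:
\begin{itemize}
\item the lens $(2,1)\to I$ is in $\cA_{20}$ and fails $E_1$;
\item either lens $(1,2)\to I$ is in $\cA_{10}$ and fails $E_0$;
\item either lens $I\to(2,1)$ is in $\cA_{02}$ and fails $F_1$;
\item the lens $I\to(1,2)$ is in $\cA_{01}$ and fails $F_0$.
\end{itemize}

Let $\lambda\in\cA_{00}$ be nondegenerate.
Its view is bijective, so $\K(\lambda)$ is, after reindexing, the product of the functions $u_\lambda(x,-)$.
This product is bijective and the sets are nonempty, so each factor is bijective.
Inverting the view and these functions gives an inverse lens.

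The statements about $i=2$ and $j=2$ restate the definition of type.
For the other two, the only case to consider is that $E_0$ or $F_0$ fails on account of $\V(\lambda)$.
The class then also contains the nondegenerate lens $\lambda\otimes(1,2)$.
By \eqref{eq:K}, its image under $\K$ is the product of $\K(\lambda)$ with precomposition by $\V(\lambda)$ on $2$-valued functions.
This product is not surjective if $\V(\lambda)$ is not injective, and it is not injective if $\V(\lambda)$ is not surjective.
\end{proof}

\begin{proof}[Proof (theorem \ref{thm:bayes})]
Every object has a state and an effect, because its sets are nonempty.
In particular every pair of lenses has a cone.

\emph{Separation.}
We use the usual normal form obtained by conditioning; compare \cite{stein} for finite sets.
Let $\lambda : (X,S)\to(Y,R)$ be represented by $(M,f,g)$.
Let $v(x)\in D(Y)$ be the marginal of $f(x)$, and let $N = \{(x,y) : v(x)(y)>0\}$.
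For $(x,y)\in N$, let $e(x,y)\in D(M)$ be the conditional distribution of $f(x)$ given $y$.
Then $f$ can be performed by drawing $y$ from $v(x)$, recording $(x,y)\in N$, and applying $e$ to the record.
Sliding $e$ gives a representative with set $N$, whose first component is determined by $v$ and whose second is
\[ u(x,y,r) = \sum_{m} e(x,y)(m)\, g(m,r) \in D(S). \]
Take $\Xi = (R,Y)$, and let $k : R\times Y\to D(Y\times R)$ be the deterministic swap, an effect of $\Xi\otimes(Y,R)$.
Then $\K(\Xi\otimes\lambda)(k)$ sends $(r,x)$ to the distribution
\[ (y,s)\mapsto v(x)(y)\,u(x,y,r)(s). \]
Since $R$ is nonempty this determines $v$ and $u$, and hence $\lambda$.

\emph{Claim 1.}
Let $\mu : \Gamma = (B,R')\to\Delta = (Y,R)$ be independent of every lens, with normal form $(v,u)$.
A cone for $(\delta,\mu)$ is a pair $p\in D(B)$, $q\in D(2\times Y)$ such that the $Y$-marginal of $q$ is the image of $p$ under $v$.
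Take $p$ to be the point mass at $b$.
Any filler is then a product distribution, so $q$ must be one too.
If $v(b)$ had two points in its support, we could let the first coordinate of $q$ indicate one of them, and $q$ would not be a product.
So $v$ is a function $B\to Y$, and $u$ is a family of stochastic maps $u_b$ from $R$ to $R'$.

Next, $\K((2,1)\otimes\Theta) = \K(\Theta)^2$, naturally in $\Theta$.
A cocone for $(\delta,\mu)$ is thus a pair of effects of $\Delta$ with the same image under $\K(\mu)$, and a filler forces them to be equal.
A cocone for $(\pi,\mu)$ consists of $k_0,k_1\in\K(\Gamma)$ and $l\in\K(\Delta)$ with $k_0 = l\mu$.
Here $k_1$ is arbitrary, and a filler puts it in the image of $\K(\mu)$.
So $\K(\mu)$ is bijective.

The square for $(\lambda,\mu\otimes\Xi)$ is isomorphic to the square for $(\lambda\otimes\Xi,\mu)$.
Hence $\mu\otimes(1,2)$ is also independent of every lens, and $\K(\mu\otimes(1,2))$ is bijective.
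This function sends $k : Y\to D(R\times2)$ to $b\mapsto(u_b\otimes\id)\,k(v(b))$, whose marginal on $2$ is that of $k(v(b))$.
Its surjectivity forces $v$ to be injective, and its injectivity forces $v$ to be surjective.

Now $\K(\mu)$ is the product of the affine maps $D(R)\to D(R')$ induced by the $u_b$, so each of these is bijective.
An affine bijection restricts to a bijection between extreme points, which here are the point masses.
So each $u_b$ is a deterministic bijection, and $\mu$ comes from an invertible ordinary lens.

Maximality of the two pairs follows at once.
In a framed extension containing $\Game(\Iso,\SLens)$, the non-invertible lens $\delta$ would have a left adjoint.
By theorem \ref{thm:converse} such an extension is not sound.

\emph{Claim 2.}
The argument above shows that every isomorphism of $\SLens$ comes from an invertible ordinary lens.
So each $\cA'_{ij}$ is a monoidal class.

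We use the standard gluing property of distributions.
Given functions $X\to Z\leftarrow Y$, and $p\in D(X)$ and $q\in D(Y)$ with the same image $r\in D(Z)$, there is a distribution on the pullback with marginals $p$ and $q$.
It gives a point $(x,y)$ over $z$ the mass $p(x)q(y)/r(z)$, or $0$ if $r(z)=0$.

Let $\lambda : (A,S')\to(X,S)$ and $\mu : (B,R')\to(Y,R)$ be nondegenerate ordinary lenses.
Write $u_a : S\to S'$ and $u_b : R\to R'$ for their updates, and $A_x$ and $B_y$ for the fibres of their views.
In $\SLens$ every cone has a filler by gluing, since $A\times B$ is the pullback of $X\times B\to X\times Y\leftarrow A\times Y$.

A cocone consists of distributions $k(x,b)\in D(S\times R')$ and $l(a,y)\in D(S'\times R)$ such that
\begin{equation}\label{eq:cocone}
(u_a\times\id)_*\,k(x,b) = (\id\times u_b)_*\,l(a,y) \qquad \text{for } a\in A_x,\ b\in B_y.
\end{equation}
To fill it we need, separately for each $(x,y)$, a distribution $z\in D(S\times R)$ with
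\[ (\id\times u_b)_*z = k(x,b) \ \text{ for } b\in B_y, \qquad (u_a\times\id)_*z = l(a,y) \ \text{ for } a\in A_x. \]
The pairs containing $\cA'_{00}$ are independent because its members are invertible.
By symmetry, four further cases suffice.

Suppose that $(\mu,\lambda)$ lies in $\cA_{11}\times\cA_{11}$, $\cA_{01}\times\cA_{12}$ or $\cA_{02}\times\cA_{02}$.
Both views are injective, so each fibre has at most one point.
If $A_x$ and $B_y$ are both empty, any $z$ will do.
If both are singletons, use \eqref{eq:cocone} and gluing, since $S\times R$ is the pullback of $S\times R'\to S'\times R'\leftarrow S'\times R$.
If exactly one is empty, the view of that lens is not surjective.
In each of the three cases the other lens then satisfies $E_0$, so all its updates are surjective.
The one prescribed distribution can therefore be lifted to $S\times R$.

Suppose that $(\mu,\lambda)\in\cA_{10}\times\cA_{21}$.
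Then $B_y = \{b\}$, the function $u_b$ is injective, and $A_x$ is nonempty.
By \eqref{eq:cocone} for any $a\in A_x$, the $R'$-marginal of $k(x,b)$ is supported in the image of $u_b$.
Hence $k(x,b) = (\id\times u_b)_*z$ for some $z$.
For each $a\in A_x$, equation \eqref{eq:cocone} now says that $(u_a\times\id)_*z$ and $l(a,y)$ have the same image under the injection $\id\times u_b$.
So they are equal.

Finally, $\cA_{20}$ contains $\delta$, and it contains the lens $\mu : (2,2)\to(1,2\times2)$ with update $(i,(r_0,r_1))\mapsto r_i$.
In $\SLens$ the function $\K(\mu) : D(2\times2)\to D(2)^2$ takes a distribution to its two marginals, so it is not injective.
As shown in claim 1, independence from $\delta$ would force it to be injective.
So $(\cA'_{20},\cA'_{20})$ is not an independent pair.
\end{proof}

\end{document}
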